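# Federated Bilevel Optimization with Low-Dimensional Local Problems: Removing the Number of Clients from the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized federated learning and multi-block bilevel optimization, $M$ clients share an upper-level variable in $\mathbb R^d$, and each solves its own strongly convex lower-level problem in $\mathbb R^p$. Under standard smoothness assumptions, the best known methods use $\tilde O(\min\{M\epsilon^{-3},\epsilon^{-4}\})$ samples in total to find an $\epsilon$-stationary point, even when $p=1$. We prove that $\tilde O(\sqrt p\,\epsilon^{-3})$ samples suffice for all $M$ and $d$. For fixed $p$, the whole population thus needs no more data, up to logarithms, than known methods use for one client. Our algorithm, ImpFBiO, solves only a small pool of lower-level problems accurately, and uses scalar statistics of this pool to impute the solutions of fresh clients. A streaming version makes $\tilde O(\epsilon^{-4+1/(p+1)})$ oracle calls for fixed $p$, which is $\tilde O(\epsilon^{-7/2})$ for scalar lower levels. We also prove a lower bound of $\tilde\Omega(\epsilon^{-4+4/(p+2)})$ oracle calls, so the optimal oracle exponent is $4-\Theta(1/p)$.

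## 1 Introduction

Many federated models have a large shared part and a small part that each client fits on its own. Training them leads to the problem

$$
\begin{aligned}
\min_{x\in\mathbb R^d}\ &F(x):=\frac1M\sum_{m=1}^M \mathbb E_{\xi\sim\mathcal D^m}\big[f^m(x,y^m(x);\xi)\big] &&\text{(Upper-Level)}\\
\text{s.t. }\ &y^m(x)=\arg\min_{y\in\mathbb R^p}\ \mathbb E_{\zeta\sim\mathcal S^m}\big[g^m(x,y;\zeta)\big],\quad m\in[M], &&\text{(Lower-Level)}
\end{aligned}\tag{1}
$$

where $f^m$ may be nonconvex and $g^m$ is strongly convex in $y$. We write $F^m$ for the $m$-th summand of $F$.

Huang [1] studies a problem with one shared lower level, and presents (1) as the special case obtained by stacking $y^1,\dots,y^M$. Stacking does not preserve the hypotheses of that paper, because $g^m$ is constant in the other clients' blocks. Methods designed for (1) use $\tilde O(\epsilon^{-3})$ samples *per client* [2, 3, 4], and Li, Huang and Huang [4] note that their linear speedup is lost in this case. Multilevel Monte Carlo removes $M$, but at the slower rate $\tilde O(\epsilon^{-4})$ [5].

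**Table 1.** Cost of reaching $\mathbb E\|\nabla F(x)\|\le\epsilon$ in Problem (1), summed over all clients.

| Algorithm | Reference | Samples | Oracle calls |
|---|---|---|---|
| RSVRB, BSVRB | [2, 3] | $O(M\epsilon^{-3})$ | $O(M\epsilon^{-3})$ |
| FedBiOAcc-Local | [4] | $\tilde O(M\epsilon^{-3})$ | $\tilde O(M\epsilon^{-3})$ |
| RT-MLMC | [5] | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-4})$ |
| ImpFBiO, stored | Theorem 1 | $\tilde O(\sqrt p\,\epsilon^{-3})$ | $\tilde O(C^p\epsilon^{-p-5})$ |
| ImpFBiO, streaming | Theorem 2 | $\tilde O(C^p\epsilon^{-4+\frac1{p+1}})$ | $\tilde O(C^p\epsilon^{-4+\frac1{p+1}})$ |
| Any method, worst case over $M,d$ | Theorem 3 | | $\tilde\Omega(\epsilon^{-4+\frac4{p+2}})$ |

In the following two applications, $M$ and $d$ are large while $p$ is small.

**1). Meta Learning with Light Personalization.** The variable $x$ is a shared network. Each $y^m$ holds a few regularized client parameters, such as an offset or a calibration coefficient.

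**2). Ranking and Compositional Objectives.** Top-$K$ ranking has one scalar lower-level problem per query [7]. Coupled compositional objectives $\frac1M\sum_m f^m(\mathbb E\,h^m(x;\zeta))$ [6] correspond to $g^m=\frac12\|y-h^m(x;\zeta)\|^2$, often with $p=1$ or $2$.

The difficulty is that a hypergradient depends nonlinearly on $y^m(x)$, so lower-level errors do not cancel across clients. Existing methods either track every client or solve new lower-level problems at every step. One could instead reuse a few well-solved clients, but the high-dimensional iterate may then overfit them. This raises a question:

> **Can all $M$ clients together solve Problem (1) with the $\tilde O(\epsilon^{-3})$ samples that suffice for one client?**

We show that they can when $p$ is small. We make three contributions.

1. We give an algorithm that uses $\tilde O(\sqrt p\,\epsilon^{-3})$ samples in total, with no dependence on $M$ or $d$ and no extra smoothness.
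2. We improve on $\epsilon^{-4}$ for every fixed $p$ even when every derivative evaluation is counted.
3. We prove a trade-off between samples and oracle calls. It shows that the gain in the oracle exponent is $\Theta(1/p)$, and that the sample bound in item 1 cannot be reached without $\epsilon^{-\Omega(p)}$ oracle calls.

## 2 Related Works

### 2.1 Federated and Multi-Block Bilevel Algorithms

The closest results are those in Table 1 and the $O(M\epsilon^{-3})$ bound for compositional objectives [6]. Faster $M$-independent rates have been derived under additional smoothness of the outer function or of the multilevel estimator [8, 9]. We assume neither.

Our outer loop uses normalized steps with gradient differences [11], arranged on a binary tree as in [12]. Taking differences in time and accuracy together follows multi-index Monte Carlo [13].

### 2.2 Adaptive Data Analysis

Differential privacy allows a sample to be reused for adaptively chosen queries [14]. About $\sqrt Q/\beta^2$ records suffice for $Q$ scalar queries of accuracy $\beta$ [15], which is too many for us. We only need small *average* error, and we obtain it more cheaply by reweighting the records. The proof adapts the monitor argument of [15].

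Our imputation step descends from private multiplicative weights [16]. It is closest to the vector-valued version of Ghazi et al. [17], in which only a small part of each record is private. Here the small part is expensive to compute rather than private.

### 2.3 Lower Bounds

Our hard instance borrows random rotations and soft projections from [21], and the selection of one active link from [22]. The idea that iterates reveal which data were used comes from fingerprinting arguments [20, 23]. The multi-block lower bounds of [24] concern convex problems and a block-coordinate scheme. The bilevel lower bounds of [25] concern a single lower level.

## 3 Preliminaries

### 3.1 Notations

The constant $C$ and those in $O(\cdot)$ depend only on the parameters $\ell,\mu,\sigma,\Delta,D$ below. We assume that $\epsilon$ is smaller than such a constant. Put $\kappa=\ell/\mu$ and $\Lambda=\log(1/\epsilon)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\Lambda$. For a distribution $P$, we write $Pq=\mathbb E_{Z\sim P}\,q(Z)$. The map $\mathrm{clip}_W$ projects onto $[-W,W]$.

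A *sample* is one draw of $\xi$ or $\zeta$. An *oracle call* evaluates the derivatives in Assumption 2 for one sample at one point $(x,y)$.

### 3.2 Assumptions

**Assumption 1.** For every sample, $\mu I\preceq\nabla^2_{yy}g^m(x,y;\zeta)\preceq\ell I$.

**Assumption 2.** For every sample, $\nabla f^m$, $\nabla_yg^m$, $\nabla^2_{xy}g^m$ and $\nabla^2_{yy}g^m$ are $\ell$-Lipschitz in $(x,y)$, and $\|\nabla_yf^m(x,y;\xi)\|\le\ell$.

**Assumption 3.** These sampled derivatives are unbiased, and $\nabla_xf^m$ and $\nabla_yg^m$ have variance at most $\sigma^2$. Also $\frac1M\sum_m\|\nabla F^m(x)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 4.** $F(x_0)-\inf F\le\Delta$, and $\|y^m(x_0)\|\le D$ for all $m$.

These conditions follow [1], except that we bound $\nabla_yf^m$ for each sample rather than through its mean and variance. Up to a constant, the heterogeneity bound follows from Assumption 7 of [1], or from the bounded gradients assumed in [3].

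### 3.3 Local Hypergradients

Let $\omega=(m,\xi,\zeta_0,\dots,\zeta_{K_0-1})$ consist of a uniformly random client and independent samples from it. We use the Neumann estimator [10]

$$
G(x,y;\omega)=\nabla_xf^m(\cdot\,;\xi)-\nabla^2_{xy}g^m(\cdot\,;\zeta_0)\Big[\frac1\ell\sum_{k=0}^{K_0-1}\prod_{s=1}^k\Big(I-\frac1\ell\nabla^2_{yy}g^m(\cdot\,;\zeta_s)\Big)\Big]\nabla_yf^m(\cdot\,;\xi),
$$

with all derivatives taken at $(x,y)$.

**Lemma 1.** *Each $y^m$ is $\kappa$-Lipschitz. There is $L=O(1)$, independent of $K_0$, such that $\nabla F$ and every $G(\cdot,\cdot;\omega)$ are $L$-Lipschitz. Moreover,*

$$
\|\mathbb E\,G(x,y^m(x);\omega)-\nabla F(x)\|\le\ell\kappa(1-1/\kappa)^{K_0},\qquad \mathbb E\|G(x,y^m(x);\omega)-\nabla F(x)\|^2=O(1).
$$

## 4 Imputed Federated Bilevel Optimization Algorithm

**Time scales.** Let $\eta=2^{-J}$ be the largest power of two not exceeding $\epsilon/(8L+8)$. Let $T$ be the least multiple of $2^J$ with $T\ge4\Delta/(\eta\epsilon)$. Choose $K_0=O(\Lambda)$ so that the bias in Lemma 1 is at most $\eta$.

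For $0\le t<T$, let $j(t)$ be the largest $j\le J$ such that $2^j$ divides $t$. If $j(t)=J$, we call $t$ a *root*. Otherwise its *parent* is $t^-=t-2^{j(t)}$. An *epoch* consists of the $2^J$ times starting at a root. Put $\lambda_j=2^j\eta$ and $a_i=2^{-i}$ for $0\le i,j\le J$.

**Records.** A *record* $Z\sim P$ is a uniformly random client $m$ with a list of independent samples from it, drawn only when needed. Different records are independent. Given $x_0,\dots,x_t$, a record determines a hypergradient sample $\omega(t)$ and estimates $Y_0(t),\dots,Y_J(t)$ of $y^m(x_t)$. The estimate $Y_i(t)$ has accuracy $a_i$ and lies in the lattice $(\eta/\sqrt p)\mathbb Z^p$. It is a median of SGD runs, specified in Appendix A.2.

In *stored mode*, a record uses the same samples at every $t$. In *streaming mode*, it uses new samples at every $t$.

**Mixed differences.** Define

$$
\begin{aligned}
\Psi_{i,t}={}&G(x_t,Y_i(t);\omega(t))-G(x_t,Y_{i-1}(t);\omega(t))\\
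&-G(x_{t^-},Y_i(t^-);\omega(t))+G(x_{t^-},Y_{i-1}(t^-);\omega(t)).
\end{aligned}\tag{2}
$$

Here and below, we drop entries with level $-1$, and entries with $t^-$ when $t$ is a root. The mean $P\Psi_{i,t}$ is taken over a fresh record, with the iterates held fixed.

The pair $(i,t)$ belongs to *class* $(i,j(t))$. Class $(i,j)$ has parameters

$$
b=\min\{a_i,\lambda_j\},\qquad B=C_1\Lambda b,\qquad \beta=\epsilon/(\Lambda^4b).
$$

The constant $C_1$, fixed in Appendix A.5, makes $B$ a bound on the typical size of $\Psi_{i,t}$.

**Contexts and labels.** Fix an *anchor level* $i_*$ and put $a_*=a_{i_*}$. Let $\mathcal N$ be the set of lattice points of norm at most $2a_*$. Comparing volumes gives $|\mathcal N|\le(Ca_*/\epsilon)^p$. For $i>i_*$, we split the inputs of (2) into two parts.

- The cheap *context* is $X=(\omega(t),Y_{i_*}(t),Y_{i_*}(t^-))$.
- The expensive *label* $\upsilon\in\Upsilon=\mathcal N^4$ lists the offsets $Y_{i'}(s)-Y_{i_*}(s)$ for $i'\in\{i,i-1\}$ and $s\in\{t,t^-\}$. An offset that is absent or outside $\mathcal N$ is set to $0$.

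For any $\upsilon\in\Upsilon$, let $\psi(X,\upsilon)$ be the value of (2) with these offsets, divided by $B$ and projected onto the unit ball.

---
**Algorithm 1: ImpFBiO**

For $t=0,\dots,T-1$:

1. If $t=0$, or if $t$ is a root and the mode is streaming, start a new instance of Algorithm 3 for each class with $i>i_*$.
2. For $i\le i_*$, let $u_{i,t}$ be the average of $\Psi_{i,t}$ over $\lceil\beta^{-2}\rceil$ fresh records.
3. For $i>i_*$, let $u_{i,t}$ be $B$ times the output of Algorithm 2. Its queries go to the instance of Algorithm 3 for class $(i,j(t))$.
4. Set $v_t=v_{t^-}+\sum_{i=0}^Ju_{i,t}$ and $x_{t+1}=x_t-\eta v_t/\|v_t\|$, where $0/0=0$.

Output $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

---

Algorithm 2 estimates the vector $P\psi$ from scalar queries and fresh contexts. It learns a rule $\pi$ for guessing the label from the context. The guesses need not be correct, provided that they reproduce the mean of $\psi$. We write $\pi\phi(X)=\sum_{\upsilon'}\pi(\upsilon'|X)\phi(X,\upsilon')$.

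---
**Algorithm 2: Impute**

Set $\rho=2\sqrt{\log(1/\beta)}$ and $K_1=\lceil\beta^{-2}\log|\Upsilon|\rceil$. Let $\pi_1(\cdot|X)$ be uniform. For $k=1,\dots,K_1$:

1. Draw $\vartheta_k\sim N(0,I_d)$ and put $\phi_k=\mathrm{clip}_1(\langle\vartheta_k,\psi\rangle/\rho)$.
2. Submit the query $q_k(Z)=\frac12[\phi_k(X,\upsilon)-\pi_k\phi_k(X)]$, and receive an estimate $\hat e_k$ of $Pq_k$.
3. Set $\pi_{k+1}(\upsilon'|X)\propto\pi_k(\upsilon'|X)\exp(2\hat e_k\phi_k(X,\upsilon'))$.

Output the average of $\frac1{K_1}\sum_k\pi_k\psi(X)$ over $\lceil\beta^{-2}\rceil$ fresh contexts.

---

Algorithm 3 answers $Q$ queries, where $Q$ is known in advance. It lets its pool of records become biased and corrects the bias through occasional audits.

---
**Algorithm 3: Reuse**

Set $K=\lceil\beta^{-2}\rceil$. Start an *auditor*: the mechanism of Lemma 2 below, with its own records, for $K$ queries with accuracy $\beta$ and failure probability $\beta^2$. If $Q\le K$, pass every query to the auditor.

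Otherwise split the queries into $K$ equal blocks, padding with zero queries. Draw a pool of $n=\lceil C(\sqrt Q/\beta+\beta^{-3})\log(1/\beta)\rceil$ records, with empirical distribution $P_n$. Set $w_1\equiv1$. For $k=1,\dots,K$:

1. Answer each query $q$ of block $k$ by $P_n(w_kq)+N(0,\beta^2)$.
2. After the block, pick one of its queries $h_k$ uniformly. Let $\hat r_k$ be the answer given to $h_k$ minus the auditor's answer to $h_k$.
3. Define the function $w_{k+1}=\mathrm{clip}_8(w_k-\hat r_kh_k)$.

---

## 5 Theoretical Analysis

Assumptions 1–4 hold throughout, and the proofs are in the Appendix. A *query* is a function from records to $[-1,1]$. It is *adaptively chosen* if it depends on the mechanism's records and coins only through earlier answers.

**Lemma 2** (Bassily et al. [15]). *Given $\sqrt K\beta^{-2}\,\mathrm{polylog}(K/(\beta\delta))$ independent records, some mechanism answers $K$ adaptively chosen queries $q$ with values in $[-1,1]$ so that, with probability at least $1-\delta$, every answer is within $\beta$ of $Pq$.*

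**Lemma 3.** *Fix iterates with $\|x_{t+1}-x_t\|\le\eta$. In both modes, the estimates can be built so that*

$$
\|Y_i(t)\|=O(1/\epsilon),\qquad \Pr\big(\|Y_i(t)-y^m(x_t)\|>a_i\big)\le\epsilon^4,\qquad \|Y_i(t)-Y_i(t^-)\|=O(\Lambda\lambda_{j(t)}).
$$

*In stored mode, $\tilde O(a_i^{-2})$ samples serve all times. In streaming mode, one $Y_i(t)$ costs $\tilde O(a_i^{-2})$ oracle calls, and all $Y_i(t)$ with $j(t)\ge j$ in one epoch cost $\tilde O(a_i^{-2}+\lambda_j^{-1})$.*

**Lemma 4.** *For $\beta\le1/2$, the output $u$ of Algorithm 2 satisfies*

$$
\mathbb E\|u-P\psi\|^2\le C\log(1/\beta)\Big(\beta^2+\frac1{K_1}\sum_{k=1}^{K_1}\mathbb E(\hat e_k-Pq_k)^2\Big).
$$

**Lemma 5.** *For $\beta\le1/2$, Algorithm 3 uses $(\sqrt Q/\beta+\beta^{-3})\,\mathrm{polylog}(1/\beta)$ records. Its answers $\hat e_s$ to adaptively chosen queries $q_s$ satisfy*

$$
\frac1Q\sum_{s=1}^Q\mathbb E(\hat e_s-Pq_s)^2\le C\beta^2 .
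$$

**Lemma 6.** *In either mode and for every anchor level, $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.*

### 5.1 Convergence Analysis of ImpFBiO

**Theorem 1** (Stored mode). *With $a_*=1$, Algorithm 1 attains $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ using*

$$
\tilde O\big(\sqrt p\,\epsilon^{-3}\big)
$$

*samples in total, for all $M$ and $d$. It makes $\tilde O(C^p\epsilon^{-p-5})$ oracle calls.*

**Remark 1.** Each record has a predetermined size $\tilde O(\epsilon^{-2})$ and goes to an independent uniform client. By a Chernoff bound, with probability $1-\delta$ every client supplies $\tilde O(\sqrt p\,\epsilon^{-3}/M+\epsilon^{-2}\log(M/\delta))$ samples. This is a linear speedup in data per client for $M\le\sqrt p/\epsilon$. Theorems 1 and 2 also hold for an infinite population, as in [5], provided that sampled clients can be revisited.

### 5.2 Convergence Analysis of the Streaming Version

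**Theorem 2** (Streaming mode). *Algorithm 1 attains $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ at the following costs, for all $M$ and $d$. In each case $a_*$ is rounded down to a power of two.*

*(a) With $a_*=\epsilon^{p/(p+1)}$, it makes $\tilde O(C^p\epsilon^{-4+1/(p+1)})$ oracle calls.*

*(b) With $a_*=\sqrt\epsilon$, it uses $\tilde O(\sqrt p\,\epsilon^{-7/2})$ samples, each evaluated at no more than two values of $x$.*

**Remark 2.** For $p=1$, part (a) improves on $\min\{M\epsilon^{-3},\epsilon^{-4}\}$ once $M$ exceeds $\epsilon^{-1/2}$ by logarithmic factors. For compositional objectives, the value and Jacobian of $h^m(x;\zeta)$ determine the required derivatives of $g^m$ at every $y$. Part (b) therefore bounds the number of inner-function oracle calls, for every $p$.

### 5.3 A Trade-off Between Samples and Oracle Calls

**Theorem 3.** *There are absolute constants $c,\ell_0>0$ with the following property. Let $\epsilon$ be sufficiently small, $k=\lfloor c\epsilon^{-2}/\Lambda\rfloor$ and $M=2k$. Let $p\ge1$ and $n\ge\epsilon^{-1/2}$ be integers, and let $d$ be sufficiently large. Suppose that a randomized algorithm draws at most $kn/2$ lower-level samples and makes at most*

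$$
ck\,\big(c/(n\epsilon^2)\big)^{p/2}
$$

*calls to the functions $f^m$. Then $\mathbb E\|\nabla F(\hat x)\|>\epsilon$ on some instance with $\ell=\ell_0$ and $\mu=\sigma=\Delta=D=1$.*

**Remark 3.** The choice $n=\lfloor c\epsilon^{-2p/(p+2)}\rfloor$ shows that $\Omega(\epsilon^{-4+4/(p+2)}/\Lambda)$ oracle calls are necessary. For fixed $p$, the optimal exponent that is uniform in $M$ and $d$ thus lies between $4-\frac4{p+2}$ and $4-\frac1{p+1}$. For $p\ge3$ it exceeds the sample exponent of Theorem 1. Taking $n=\tilde\Theta(1/\epsilon)$ shows that, for fixed $p$, every method with $\tilde O(\epsilon^{-3})$ samples needs $\tilde\Omega(\epsilon^{-2-p/2})$ oracle calls.

## 6 Conclusion

When the local problems are low-dimensional, the number of clients can be removed from the sample complexity of Problem (1) without losing the rate $\epsilon^{-3}$. The same dimension determines how far the oracle exponent falls below four.

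These results concern complexity, and we do not claim that the algorithm is practical. Each scalar query takes a communication round, so it uses $\tilde O(p\,a_*\epsilon^{-3})$ rounds, more than the $\tilde O(\epsilon^{-2})$ of [4]. We have not determined the exact oracle exponent for fixed $p$, and we do not prove that the sample bound in Theorem 1 is optimal.

## A Appendix

Functions written without a sample argument denote means over that sample.

### A.1 Proof of Lemma 1

Assumption 2 gives $\|\nabla^2_{xy}g^m\|\le\ell$. Implicit differentiation shows that $y^m$ is $\kappa$-Lipschitz and that

$$
\nabla F^m=\nabla_xf^m-\nabla^2_{xy}g^m\,H^{-1}\nabla_yf^m,\qquad H=\nabla^2_{yy}g^m,
$$

at $(x,y^m(x))$.

The bracket in $G$ has norm at most $1/\mu$. Its Lipschitz constant is at most $\frac1\ell\sum_{k\ge1}k(1-1/\kappa)^{k-1}=\ell/\mu^2$. So the second term of $G$ is a product of bounded Lipschitz factors. This proves the Lipschitz bound for $G$ and, with Assumption 3, the second-moment bound.

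Given $m$, the bracket has mean $H^{-1}(I-(I-H/\ell)^{K_0})$, which gives the bias bound. Letting $K_0\to\infty$ shows that $\nabla F$ is $O(1)$-Lipschitz. ∎

### A.2 Proof of Lemma 3

*A basic solver.* Consider a $\mu$-strongly convex, $\ell$-smooth function with minimizer $y^*$ and gradient noise of variance at most $\varsigma^2$. Run SGD with step $\gamma=\min\{1/\ell,\mu r^2/(64\varsigma^2)\}$, possibly projecting onto a ball that contains $y^*$. Its mean squared error obeys

$$
e_{s+1}\le(1-\gamma\mu)e_s+\gamma^2\varsigma^2 .
$$

If $e_0/r^2\le\epsilon^{-O(1)}$, then $\tilde O(1+\varsigma^2/r^2)$ steps give $e_s\le r^2/32$. Call a run *good* if its error is at most $r/2$. This has probability at least $7/8$.

Take the coordinatewise median of an odd number $k=O(\Lambda)$ of independent runs. With probability at least $1-\epsilon^4/(J+1)$, at least $3k/4$ runs are good. In each coordinate, at least $k/2$ runs deviate from $y^*$ as much as the median does, and at least $k/4$ of those are good. Summing over coordinates gives $\frac k4\|\mathrm{median}-y^*\|^2\le kr^2/4$. So the median has error at most $r$.

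*Stored mode.* Apply the solver to $g^m(x_t,\cdot)$, starting at $0$, with $r=a_i/2$. For two values $x,x'$ and the same samples,

$$
\|y_{s+1}-y'_{s+1}\|\le(1-\gamma\mu)\|y_s-y'_s\|+\gamma\ell\|x-x'\|.
$$

Each run is therefore $\kappa$-Lipschitz in $x$. A scalar median moves by at most the largest change in its arguments, so the output $\tilde Y(t)$ is $\sqrt k\,\kappa$-Lipschitz in $x_t$.

*Streaming mode.* Put $r=a_i/(2\kappa(J+1))$. At a root, compute $\tilde Y(t)$ as above, with this $r$ and new samples. At another time, put $\lambda=\lambda_{j(t)}$ and use the stochastic gradients

$$
y\mapsto\nabla_yg^m(x_t,y;\zeta)-\nabla_yg^m(x_{t^-},\tilde Y(t^-);\zeta).
$$

The zero of their mean lies in the ball of radius $\kappa\lambda$ about $\tilde Y(t^-)$. On that ball they have norm $O(\lambda)$. Run the solver from the center, projecting both the iterates and the median onto the ball. This defines $\tilde Y(t)$ at cost $\tilde O(1+\lambda^2a_i^{-2})$.

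When the solver succeeds,

$$
\|\nabla_yg^m(x_t,\tilde Y(t))\|\le\|\nabla_yg^m(x_{t^-},\tilde Y(t^-))\|+\ell r .
$$

The chain from a root to $t$ has at most $J+1$ members. Hence $\|\tilde Y(t)-y^m(x_t)\|\le(J+1)\kappa r=a_i/2$ with probability at least $1-\epsilon^4$. An epoch contains at most $1/\lambda_{j'}$ times with $j(t)=j'$. Summing costs along one chain, or over all $j'\ge j$, gives the two cost bounds.

*Rounding.* In both modes, project $\tilde Y(t)$ onto the ball of radius $D+\kappa\eta T=O(1/\epsilon)$ about $0$, which contains $y^m(x_t)$. Then round to the lattice to obtain $Y_i(t)$. Rounding moves a point by at most $\eta/2$, and $\eta\le\min\{a_i,\lambda_j\}$. ∎

### A.3 Proof of Lemma 4

Put $e_k=Pq_k$ and $\Omega_k=P[-\log\pi_k(\upsilon|X)]$. Then $\Omega_k\ge0$ and $\Omega_1=\log|\Upsilon|$. Since $|\phi_k|\le1$, Hoeffding's lemma gives $\log\pi_k e^{s\phi_k}\le s\,\pi_k\phi_k+s^2/2$ for every real $s$. With $s=2\hat e_k$,

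$$
\Omega_k-\Omega_{k+1}\ge4\hat e_ke_k-2\hat e_k^2=2e_k^2-2(\hat e_k-e_k)^2 .
$$

Thus, on every run,

$$
\sum_ke_k^2\le\tfrac12\log|\Upsilon|+\sum_k(\hat e_k-e_k)^2.\tag{3}
$$

Let $d_k=P\psi-P(\pi_k\psi)$, which is determined before $\vartheta_k$ is drawn. Let $R_k=\langle\vartheta_k,\psi\rangle-\rho\phi_k$ be the clipping error. Then

$$
\langle\vartheta_k,d_k\rangle=2\rho e_k+PR_k-P(\pi_kR_k).
$$

Since $\|\psi\|\le1$, at every fixed argument we have $\mathbb E_{\vartheta_k}R_k^2\le\mathbb E(|N(0,1)|-\rho)_+^2\le e^{-\rho^2/2}=\beta^2$. Jensen's inequality gives

$$
\mathbb E\|d_k\|^2=\mathbb E\langle\vartheta_k,d_k\rangle^2\le8\rho^2\,\mathbb Ee_k^2+8\beta^2.\tag{4}
$$

Given all queries and answers, $u-P\psi$ has mean $-\frac1{K_1}\sum_kd_k$ and variance at most $\beta^2$. So $\mathbb E\|u-P\psi\|^2\le\beta^2+\frac1{K_1}\sum_k\mathbb E\|d_k\|^2$. Now apply (3) and (4). ∎

### A.4 Proof of Lemma 5

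A procedure is *$(\varepsilon,\delta)$-private* if replacing one record changes any output probability $\mathsf p$ to at most $e^\varepsilon\mathsf p+\delta$. These parameters add under composition. A statistic has *sensitivity* $s$ if replacing one record changes it by at most $s$. We use two standard facts, for $\delta\le1/2$.

- **(P1)** [18] Releasing $Q$ adaptively chosen statistics of sensitivity $s$, each with $N(0,\beta^2)$ noise, is $(1,\delta)$-private if $s\sqrt{Q\log(1/\delta)}/\beta$ is below an absolute constant.
- **(P2)** [19] Given $N$ candidates with scores of sensitivity $s$, the exponential mechanism is $(1,0)$-private. With probability at least $1-\delta$, it selects a score within $2s\log(N/\delta)$ of the largest.

The record count follows from Lemma 2. Each answer of the auditor has mean squared error at most $5\beta^2$, which settles the case $Q\le K$. Otherwise padding at most doubles $Q$.

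*Step 1: reduction to the best weights in hindsight.* Let $r_k=P_n(w_kh_k)-Ph_k$. Because $h_k$ is chosen uniformly after its block, the average mean squared error over all padded queries is at most $2\beta^2+\frac2K\sum_k\mathbb Er_k^2$. For the same reason, $\nu_k=\hat r_k-r_k$ satisfies $\mathbb E\nu_k^2\le12\beta^2$.

For weights $w^*\in[-8,8]^n$ on the pool, put $s_k=P_n(w^*h_k)-Ph_k$. Clipping is a projection and $|h_k|\le1$. Therefore, in the norm of $L^2(P_n)$,

$$
\|w_{k+1}-w^*\|^2-\|w_k-w^*\|^2\le-2\hat r_k(r_k-s_k)+\hat r_k^2=(\nu_k+s_k)^2-(r_k-s_k)^2 .
$$

Summing and using $\|w_1-w^*\|^2\le81$ gives

$$
\sum_kr_k^2\le162+4\sum_k\nu_k^2+6\sum_ks_k^2 .
$$

This holds on every run and for every $w^*$. It remains to prove $\mathbb ES^2=O(\beta^2)$, where $S=\min_{w^*}(\frac1K\sum_ks_k^2)^{1/2}$. The choice $w^*=0$ shows $S\le1$.

*Step 2: duality.* For $u\in\mathbb R^K$, put $h_u=K^{-1/2}\sum_ku_kh_k$, so that $|h_u|\le\|u\|$. By the minimax theorem,

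$$
S=\max_{\|u\|\le1}\big(Ph_u-8P_n|h_u|\big)\le\max_{\|u\|\le1}V(u),\qquad V(u):=P|h_u|-8P_n|h_u| .
$$

The function $V$ is $9$-Lipschitz. Fix a $(\beta/9)$-net of the unit ball with at most $(27/\beta)^K$ points, and let $V^*$ be the maximum of $V$ on it. Then $S\le V^*+\beta$.

*Step 3: good weights exist.* Put $\delta=\beta^3$. Condition on all randomness other than the pool and its answer noise. Each function $w_kq$ is then determined by earlier answers, and $P_n(w_kq)$ has sensitivity $16/n$. By (P1), the list $h_1,\dots,h_K$ is $(1,\delta)$-private with respect to the pool.

For the analysis only, run the exponential mechanism on the net with scores $V(u)$, together with one extra candidate $\bot$ of score $\beta$. The sensitivity is $8/n$. By (P2) and the choice of $n$, the selected score is within $\beta$ of the best, except on an event $\mathcal F$ of probability at most $\delta$.

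Let $\hat h=|h_u|$ if $u$ is selected, and $\hat h=0$ if $\bot$ is selected. Put $W=P\hat h-8P_n\hat h\ge-8$. Outside $\mathcal F$ we have $W\ge0$, and also $W>\beta$ whenever $V^*>2\beta$. Hence

$$
W\ge\beta\,\mathbb 1[V^*>2\beta]-9\cdot\mathbb 1_{\mathcal F}.\tag{5}
$$

The $[0,1]$-valued function $\hat h$ is $(2,\delta)$-private. Let $\hat h'$ be the output when the pool record $Z_i$ is replaced by an independent copy $Z'$. Privacy and symmetry give

$$
\mathbb EP\hat h=\mathbb E\hat h(Z')\le e^2\,\mathbb E\hat h'(Z')+\delta=e^2\,\mathbb E\hat h(Z_i)+\delta .
$$

Averaging over $i$ and using $e^2<8$ yields $\mathbb EW\le\delta$. By (5), $\Pr(V^*>2\beta)\le10\beta^2$. Therefore $\mathbb ES^2\le19\beta^2$. ∎

### A.5 Proof of Lemma 6

*Size of the differences.* Fix the iterates and a pair $(i,t)$. Let $\mathcal E$ be the event that $Y_i$, $Y_{i-1}$ and $Y_{i_*}$ meet their accuracy bounds at $t$ and $t^-$. Its complement has probability at most $6\epsilon^4$.

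For $i\ge1$, pair the terms of (2) taken at the same time. This gives $\|\Psi_{i,t}\|\le6La_i$ on $\mathcal E$, and $\|\Psi_{i,t}\|=O(1/\epsilon)$ always. If $t$ is not a root, pairing terms at the same level gives $\|\Psi_{i,t}\|=O(\Lambda\lambda_{j(t)})$ always.

Since $a_0=\lambda_J=1$, we can fix $C_1$ so that $\|\Psi_{i,t}\|\le B$ on $\mathcal E$ in every class except $(0,J)$. In that class the variance is $O(1)$, by Lemmas 1 and 3. So the variance is $O(B^2)$ in every class.

For $i>i_*$, all offsets lie in $\mathcal N$ on $\mathcal E$. There $B\psi=\Psi_{i,t}$, and so $\|BP\psi-P\Psi_{i,t}\|=O(\epsilon^3)$.

*Error in each class.* An instance of Algorithm 3 affects the rest of the computation only through its answers. Its queries are therefore adaptively chosen. Also $\beta=O(\Lambda^{-4})\le1/2$ and $\log(1/\beta)=O(\Lambda)$.

Apply Lemmas 4 and 5 for $i>i_*$, and the variance bound for $i\le i_*$. In each class, the average over its times of $\mathbb E\|u_{i,t}-P\Psi_{i,t}\|$ is

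$$
O(B\beta\sqrt\Lambda+\epsilon^3)=O(\epsilon\Lambda^{-5/2}).\tag{6}
$$

*Telescoping.* Sum $P\Psi_{i,s}$ over all $i$ and over $s$ in the chain from the root to $t$. Given $m$, the hypergradient samples are identically distributed and independent of the lower-level estimates. So the sum equals $PG(x_t,Y_J(t);\omega(t))$. By Lemmas 1 and 3, this is within $(L+1)\eta+O(\epsilon^3)$ of $\nabla F(x_t)$.

A time $s$ with $j(s)=j$ lies on $2^j$ chains, and there are at most $T/2^j$ such times. Summing (6) over the $(J+1)^2=O(\Lambda^2)$ classes gives

$$
\frac1T\sum_t\mathbb E\|v_t-\nabla F(x_t)\|\le(L+1)\eta+O(\epsilon\Lambda^{-1/2}).
$$

*Descent.* Smoothness implies

$$
F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|v_t-\nabla F(x_t)\|+L\eta^2/2 .
$$

Summing over $t$, we obtain

$$
\mathbb E\|\nabla F(\hat x)\|\le\frac{\Delta}{\eta T}+\frac{L\eta}2+2(L+1)\eta+O(\epsilon\Lambda^{-1/2})\le\frac{9\epsilon}{16}+O(\epsilon\Lambda^{-1/2})\le\epsilon.\qquad∎
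$$

### A.6 Proofs of Theorems 1 and 2

By Lemma 6, only the costs remain. There are $O(\Lambda^2)$ classes and $O(1/\epsilon)$ epochs. Class $(i,j)$ has at most $1/\lambda_j=O(1/\epsilon)$ times per epoch.

*Fresh records.* Since $b^2\le a_i\lambda_j$, the class uses $\tilde O(b^2/(\lambda_j\epsilon^3))\le\tilde O(a_i\epsilon^{-3})$ fresh records or contexts. Each takes $\tilde O(a_i^{-2})$ samples if $a_i\ge a_*$, and $\tilde O(a_*^{-2})$ otherwise. In both cases the total is

$$
\tilde O(\epsilon^{-3}/a_*).\tag{7}
$$

*Reused records.* An instance of Algorithm 3 that serves $N$ times receives $Q=NK_1=\tilde O(pN\beta^{-2})$ queries. By Lemma 5, it holds $\tilde O(\sqrt{pN}\,b^2\epsilon^{-2}+b^3\epsilon^{-3})$ records. By Lemma 3, each takes $\tilde O(b^{-2})$ samples in either mode. The instance therefore uses

$$
\tilde O\big(\sqrt{pN}\,\epsilon^{-2}+b\,\epsilon^{-3}\big)\tag{8}
$$

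samples.

*Theorem 1.* Here $a_*=1$, and there is one instance per class, with $N=O(\epsilon^{-2})$. Both (7) and (8) are $\tilde O(\sqrt p\,\epsilon^{-3})$. Each sample is evaluated at $O(T|\mathcal N|)$ points, which gives the bound on oracle calls.

*Theorem 2.* There are $O(1/\epsilon)$ instances per class, with $N=O(1/\epsilon)$ and $b\le a_*\le\sqrt\epsilon$. By (7) and (8), the number of samples is

$$
\tilde O(\epsilon^{-3}/a_*+\sqrt p\,\epsilon^{-7/2}).\tag{9}
$$

A sample belonging to time $t$ is evaluated only at $x_t$ and $x_{t^-}$. This proves (b).

In (a), $|\mathcal N|\le C^p/a_*$. All queries at a given time are computed from two tables of $|\mathcal N|$ values of $G$. A fresh context therefore costs $\tilde O(a_*^{-2}+|\mathcal N|)=\tilde O(C^pa_*^{-2})$ calls. A reused record costs $\tilde O(a_i^{-2}+|\mathcal N|/\lambda_j)=\tilde O(C^pb^{-2})$ calls. The number of calls is thus at most $C^p$ times (9), which proves (a). ∎

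### A.7 Proof of Theorem 3

New symbols are local to this subsection, and constants are absolute. We build a chain that can be traversed only with help from $k$ distinct clients. We then hide each client's contribution near its lower-level solution.

**Step 1: the chain.** Let $h=\lceil\log_2M\rceil+1$. Put $t_i=2^{-i}$ for $0\le i<h$, and $t_h=0$. Let $V$ be an orthogonal sum of $H=k(h+1)$ *layers* $(s,i)\in[k]\times\{0,\dots,h\}$, numbered $j=1,\dots,H$ lexicographically.

Layer $(s,i)$ has a basis of *atoms* $b_{A,l}$, where $A$ is a sequence of $s-1$ distinct clients and $l\notin A$. Their inner products are

$$
\langle b_{A,l},b_{A',l'}\rangle=\mathbb 1[A=A']\,\big(\mathbb 1[l=l']+t_i\big).
$$

The atoms of layer $(s,h)$ are orthonormal, and we also index them by sequences of length $s$. An auxiliary layer $0$ holds a fixed unit vector $z_0=b_\emptyset$. There are two kinds of links.

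- Layer $j=(s,i)$ is *shared* if $i\ge1$. The map $L_j$ sends each atom of layer $j-1$ to the atom of layer $j$ with the same name. Then $\|z\|/\sqrt2\le\|L_jz\|\le\|z\|$. For $i=h$, this uses $Mt_{h-1}\le1$.
- Layer $j=(s,0)$ is *private*. Put $L_j^mb_A=\mathbb 1[m\notin A]\,b_{A,m}$ and $\bar L_j=\frac1M\sum_mL_j^m$. Then $\|L_j^m\|\le\sqrt2$. Also $\|\bar L_jz\|\ge\|z\|/2$, since $|A|<M/2$.

Let $\mathcal C$ be the cone generated by the atoms. Any two of its vectors have nonnegative inner product. Put $\mathcal Z=\{z\in\mathcal C:\|z_j\|\le1\text{ for all }j\}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. With $\Sigma_j=\sum_{j'\ge j}\|z_{j'}\|^2$, define $\Phi^0=0$ and

$$
\Phi(z)=\tfrac12\|z\|^2+\sum_{j\text{ shared}}\langle z_j,L_jz_{j-1}\rangle,
$$

$$
\Phi^m(z)=\sum_{j\text{ private}}\chi(\Sigma_j)\big(1-\chi(\Sigma_{j-1}-\tfrac14)\big)\langle z_j,L_j^mz_{j-1}\rangle .
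$$

A summand of $\Phi^m$ vanishes with its derivatives unless $\Sigma_j<\frac12<\Sigma_{j-1}$. This holds for at most one $j$, and then $\Sigma_{j-1}\le\frac32$ on $\mathcal Z$. So $\Phi^m$ and its first two derivatives are $O(1)$ on $\mathcal Z$. Also $\|\nabla^2\Phi\|\le3$.

Let $\langle\mathbf 1,z\rangle$ denote the sum of the atom coefficients of $z$. The Gram matrix dominates the identity, so $\|\mathbf 1\|\le\sqrt{\dim V}$. Fix a sufficiently small constant $\gamma>0$ and put $\tau=\gamma^2/\sqrt{\dim V}$. For $m=0,\dots,M$, define

$$
\Xi^m(w)=\max_{z\in\mathcal Z}\Big\{\langle w,z\rangle-\tfrac12\|z\|^2+\tfrac1{12}\Phi(z)+\gamma\Phi^m(z)-\tau\langle\mathbf 1,z\rangle\Big\}.\tag{10}
$$

The objective is $\frac12$-strongly concave. Its maximizer $z^m(w)=\nabla\Xi^m(w)$ is $2$-Lipschitz, and

$$
\|z^m\|\le\sqrt H,\qquad \|z^m-z^0\|+|\Xi^m-\Xi^0|=O(\gamma),\qquad 0\le\Xi^m(w)\le\tfrac12\|w\|^2+H.\tag{11}
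$$

Write $\bar z=\frac1M\sum_{m=1}^Mz^m$.

**Step 2: if $z^0_H(w)=0$, then $\|w-\bar z(w)\|\ge\gamma/4$.** Suppose not. Then $\|w-z^0\|=O(\gamma)$. For every $v\in\mathcal C$ supported on layers with $\|z^m_j\|<1$, optimality gives

$$
\langle z^m-w,v\rangle\ge\big\langle\tfrac1{12}\nabla\Phi(z^m)+\gamma\nabla\Phi^m(z^m),v\big\rangle-\gamma^2\|v\|.\tag{12}
$$

Every term of $\langle\nabla\Phi,v\rangle$ is nonnegative. Take $m=0$, and let $v$ be the part of $z^0$ in layers of norm below $1$. Then (12) gives $\|v\|=O(\gamma)$.

Let $j-1\ge0$ be the last layer of $z^0$ with norm $1$. By hypothesis, $j\le H$. If $j$ were shared, (12) with $m=0$ and $v=L_jz^0_{j-1}$ would give $1/\sqrt2\le\|v\|=O(\gamma)$. So $j$ is private.

By (11), every $z^m$ has $\Sigma_j<\frac14$ and $\Sigma_{j-1}>\frac34$. Near $z^m$ we thus have $\Phi^m(z)=\langle z_j,L_j^mz_{j-1}\rangle$. Average (12) over $m\in[M]$ with $v=\bar L_jz^0_{j-1}$. This yields

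$$
\|\bar z-w\|\ge\gamma\|v\|-O(\gamma^2)\ge\gamma/4,
$$

a contradiction.

**Step 3: few clients cannot finish the chain.** For $S\subseteq[M]$, let $V_S$ be the span of the atoms whose names involve only clients in $S$. We claim that

$$
m\in S\cup\{0\}\ \text{ and }\ \operatorname{dist}(w,V_S)\le\frac{\tau}{2(M+1)}\quad\Longrightarrow\quad z^m(w)\in V_S.\tag{13}
$$

Let $z$ maximize (10) over $\mathcal Z\cap V_S$, and take Lagrange multipliers for the constraints $\|z_j\|^2\le1$. The gradient of the Lagrangian has the form

$$
g=g'+w-\tau\mathbf 1+\tfrac1{12}\sum_{j\text{ shared}}L_j^\top z_j,\qquad g'\in V_S .
$$

Indeed, $z_j$, $L_jz_{j-1}$, $L_j^mz_{j-1}$ and $(L_j^m)^\top z_j$ all lie in $V_S$ when $m\in S$. The optimality conditions give $\langle g,b\rangle\le0$ for atoms in $V_S$. It suffices to prove the same inequality for every other atom $b=b_{A,l}$, say in layer $j=(s,i)$.

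Write $t=t_i$ and $q=|S\setminus A|$. The projection of $b$ onto $V_S$ is $0$ if $A\not\subseteq S$. Otherwise it is

$$
\frac{t}{1+qt}\sum_{l'\in S\setminus A}b_{A,l'} .
$$

Let $e$ be $b$ minus this projection. In both cases,

$$
\langle g,b\rangle\le\langle g,e\rangle,\qquad \|e\|\le\sqrt2,\qquad \langle\mathbf 1,e\rangle\ge1/(M+1).
$$

If layer $j+1$ is shared, the inner product of $L_{j+1}e$ with an atom of $V_S$ is either $0$ or $(t_{i+1}-t)/(1+qt)\le0$. Hence $\langle z_{j+1},L_{j+1}e\rangle\le0$. Since $e\perp V_S$,

$$
\langle g,b\rangle\le\sqrt2\operatorname{dist}(w,V_S)-\tau/(M+1)\le0 .
$$

This proves (13). If $|S|<k$, then $V_S$ has no component in layer $H$.

**Step 4: the bilevel instance.** Let $U:V\to\mathbb R^d$ be a uniformly random isometry, and put $R=\sqrt H+1$. Choose a smooth radial map $\varrho$ that is the identity on the ball of radius $R$ and satisfies $\|\varrho\|\le2R$, $\|\varrho'\|\le1$ and $\|\varrho''\|=O(1/R)$.

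Draw independent *keys* $\theta_m\sim N(0,I_p/(np))$. Put $x_0=0$, $r=8\epsilon/\gamma$ and $w=U^\top\varrho(x/r)$. Define

$$
g^m(x,y;\zeta)=\tfrac12\|y-\zeta\|^2,\qquad \zeta\sim N(\theta_m,I_p/p),
$$

$$
f^m(x,y)=\tfrac12\|x\|^2-r^2\,\Xi^0(w)-r^2\chi\big(\|y-\theta_m\|^2/r^2\big)\big(\Xi^m(w)-\Xi^0(w)\big).
$$

Then $y^m(x)=\theta_m$. By (11), $\nabla f^m$ is $O(1)$-Lipschitz, and both $\|\nabla_yf^m\|$ and $\|\nabla F^m-\nabla F\|$ are $O(r)$. Also $F(0)-\inf F\le r^2H\le1$ for small $c$. Since $n\ge\epsilon^{-1/2}$, all keys have norm at most $1$ with probability at least $0.99$. The instance then satisfies Assumptions 1–4.

We have $\nabla F(x)=x-r\varrho'(x/r)^\top U\bar z(w)$. Its norm is at least $r$ if $\|x\|>rR$, and at least $r\|w-\bar z(w)\|$ otherwise. By Step 2,

$$
z^0_H(w)=0\quad\Longrightarrow\quad\|\nabla F(x)\|\ge2\epsilon.\tag{14}
$$

**Step 5: what the algorithm can learn.** Give the algorithm the first $n$ samples of every client for free. Conditional on them, the keys are independent Gaussians with covariance $I_p/(2np)$. The unit ball has volume at most $(2\pi e/p)^{p/2}$, so any ball of radius $r$ has conditional probability at most

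$$
\varpi=(2enr^2)^{p/2}.
$$

Let $E$ be the budget of calls to the $f^m$. For small $c$, it satisfies $E\le k/(80\varpi)$.

Consider an idealized experiment with a growing set $S$ of *open* clients. Client $m$ opens, and its key is revealed, as soon as one of the following happens:

1. its $(n+1)$-st sample is requested;
2. it receives its $\lceil1/(2\varpi)\rceil$-th call to $f^m$;
3. a call to $f^m$ has $\|y-\theta_m\|\le r$.

After updating $S$, answer each call with the maxima in (10) restricted to $\mathcal Z\cap V_S$.

Rule 1 opens fewer than $k/2$ clients, and rule 2 opens at most $2\varpi E$. Consider a call to a closed client that does not trigger rule 2. Its key has the Gaussian law above, conditioned to avoid fewer than $1/(2\varpi)$ balls. Rule 3 therefore applies with probability at most $2\varpi$. Rules 2 and 3 together open at most $4\varpi E\le k/20$ clients in expectation. By Markov's inequality, $|S|<k$ at the end with probability at least $0.9$.

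The idealized answers depend on $U$ only through its restriction to $V_S$. Given that restriction and the history, $U$ on $V_S^\perp$ is a uniform isometry into $(UV_S)^\perp$. So each query point, and also the output, satisfies

$$
\mathbb E\operatorname{dist}(w,V_S)^2\le\frac{4R^2\dim V}{d-\dim V}.
$$

For large $d$, with probability at least $0.99$, all of these points meet the distance condition in (13). On that event the idealized and real experiments coincide, because a call to a client that remains closed involves only $\Xi^0$.

Thus, with probability at least $0.88$, the instance is valid, the two experiments coincide, and $|S|<k$. Then (13) gives $z^0_H=0$ at the output, and (14) gives $\|\nabla F(\hat x)\|\ge2\epsilon$. By averaging, some fixed valid instance has $\mathbb E\|\nabla F(\hat x)\|\ge1.76\,\epsilon$. ∎
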